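\documentclass[onecolumn,twoside,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{DOLPHIn Converges -- Fading Atoms and Rates in\\
Dictionary Learning for Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
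We analyze DOLPHIn, the algorithm of Tillmann, Eldar and Mairal that
reconstructs an image from phaseless measurements while learning a dictionary
for its patches. Its accumulation points are known to be stationary if all
atoms stay uniformly in use. We remove this hypothesis and prove convergence of
the whole sequence, for all data and starting points, when unused atoms are
left in place. If they are redrawn at random, the same holds almost surely,
unless the limiting patch representation is globally optimal among dictionaries
of every size. For $N$ pixels and fixed patch and dictionary sizes, the
worst-case error after $\ell$ iterations decays like $\ell^{-\theta}$ with
$\theta=2^{-\Theta(N)}$, so the linear rate announced for DOLPHIn fails in
general. For almost every noise realization we obtain a dimension-free
exponent, and an arbitrarily small random offset in the model then makes every
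run converge linearly. Finally, we show that the dictionary can converge along
a path of infinite length.
\end{abstract}

\begin{IEEEkeywords}
Phase Retrieval, Dictionary Learning, Nonconvex Optimization, Convergence Rates
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{P}{hase} retrieval asks for a signal of which only the magnitudes
of linear measurements have been recorded. Gradient methods such as Wirtinger
Flow~\cite{CLS15} work well when the measurements are plentiful and accurate.
Otherwise a prior is needed, and for images a natural one is that small patches
are sparse in some dictionary.

The DOLPHIn algorithm of Tillmann, Eldar and Mairal~\cite{TEM16} learns this
dictionary during the reconstruction. It cycles through a shrinkage step for
the patch codes, a projected gradient step for the image, and an exact
minimization over each dictionary column, or atom. By
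\cite[Theorem~2]{TEM16}, its accumulation points are stationary, provided that
the step sizes and the total squared coefficient of each atom stay between two
positive constants. The condition on the atoms cannot be checked in advance,
and the $\ell_1$-penalty works against it. The theorem also leaves open whether
the iterates have a limit. A linear rate is announced in~\cite{TEM16} without
proof.

In this work, we prove that DOLPHIn converges with no condition on the use of
the atoms. The difficulty lies with \emph{fading} atoms, whose coefficients
tend to zero but are nonzero infinitely often. Moving such an atom hardly
changes the objective, so objective decrease does not control its motion. We
show that the $\ell_1$-penalty nevertheless leaves it only finitely many
possible limit positions, and that it cannot keep passing between them.

We also determine the order of the worst-case convergence exponent, and we show
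that much better rates hold for almost all data. An example in which a fading
atom travels an infinite distance shows that our result cannot follow from the
usual Kurdyka--\L{}ojasiewicz (KL) convergence theorems, since these yield
finite length.

Section~\ref{sec:model} reviews earlier work and fixes the model.
Section~\ref{sec:algo} describes the iteration and states the convergence
theorems. The worst-case examples are constructed in Section~\ref{sec:worst},
and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are
in the appendices.

\section{Phase Retrieval with a Learned Dictionary}\label{sec:model}
We seek a vectorized image $x\in\cX\define[0,1]^N$ with
\[
 \Psi(x)\define\abs{Fx}^2\approx y,
\]
where $F\in\C^{M\times N}$ and $y\in\R^M$ are given and the squared modulus is
taken entrywise. We say that $F$ \emph{does phase retrieval} if
$\Psi(x)=\Psi(x')$ implies $x'=\pm x$ for all $x,x'\in\R^N$.

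\subsection{Prior and Related Work}
The analysis in~\cite{TEM16} rests on the coordinate gradient descent theory of
Tseng and Yun~\cite{TY09}, which requires uniformly positive curvature in each
block model. (It also assumes a coupling weight $\mu\ge1$, which its authors
note can be dropped.) The later methods SC-PRIME~\cite{QP17} and
SCAphase~\cite{LTYEP22} fit magnitudes instead of intensities, and their
guarantees again concern accumulation points. So does the analysis of exact
atom updates for linear measurements in~\cite{RNF17}.

Convergence of the whole sequence is known for proximal dictionary updates,
through the KL framework~\cite{AB09,ABS13,BST14}. The closest results are those
of Xu and Yin~\cite[Theorem~3.1]{XY16} and of Chang and
Marchesini~\cite[Theorem~3]{CM18}. The former treat $\ell_1$ dictionary
learning by a block proximal gradient method, assuming that both factors stay
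away from zero. The latter treat phase retrieval with an orthogonal dictionary
by proximal linearized steps, assuming bounded iterates. In both cases the
objective decrease dominates the squared change of the dictionary. This is not
so for DOLPHIn. We use the KL argument of~\cite{AB09} for the image and the
codes, and a separate argument for the atoms.

Generic data are known to give good local behavior in other settings.
Drusvyatskiy, Ioffe and Lewis~\cite{DIL16} study generic perturbations of
semialgebraic problems, with a linear tilt in all variables. Hu and
Ye~\cite{HY25} prove generic linear convergence for least squares over smooth
varieties. In our problem, measurement noise acts only on the image block, the
objective is nonsmooth, and stationary points need not be isolated.

\subsection{The Model}
Let the linear map $\cE:\R^N\to\R^{s\times p}$ extract $p$ patches
$x^1,\dots,x^p$ of $s$ pixels each. The dictionary $D\in\R^{s\times n}$ has
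atoms $d^1,\dots,d^n$ in the closed unit ball $\cB\subset\R^s$. The code matrix
$A\in\R^{n\times p}$ has columns $a^i$, and we write $b^j\in\R^p$ for its
transposed rows. Thus $b^j$ collects the coefficients of atom $j$. For
$\mu,\lambda>0$, the task is to minimize
\begin{equation}\label{eq:f}
 f(z)\define\varphi(x)+\tfrac\mu2\norm{R}^2+\lambda\norm{A}_1,\qquad
 \varphi(x)\define\tfrac14\norm{y-\Psi(x)}^2,\qquad
 R\define\cE x+W-DA,
\end{equation}
over the feasible points $z=(A,x,D)\in\R^{n\times p}\times\cX\times\cB^n$.
Unmarked norms are Euclidean or Frobenius norms, and $\norm{\cdot}_1$ is
entrywise. We denote the columns of the residual $R$ by $r^i$ and put
$\tau\define\lambda/\mu$.

The model of~\cite{TEM16} is the case $W=0$. We allow a fixed offset
$W\in\R^{s\times p}$ for use in Theorem~\ref{thm:generic}(c). Our convergence
proofs hold for any linear $\cE$, so they also cover ordinary $\ell_1$
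dictionary learning: take $F=0$, $\cE=0$, and let $W$ be the training data.

With $\cN$ denoting normal cones, the subdifferential $\partial f(z)$ is the
product of the sets
\begin{equation}\label{eq:subdiff}
 -\mu R^\top d^j+\lambda\,\partial\norm{b^j}_1,\qquad
 \nabla\varphi(x)+\mu\cE^*R+\cN_\cX(x),\qquad
 -\mu Rb^j+\cN_\cB(d^j)\qquad(j=1,\dots,n).
\end{equation}
We set $\sigma(z)\define\dist(0,\partial f(z))$ and call $z$ \emph{stationary}
if $\sigma(z)=0$.

\section{Algorithmic Framework}\label{sec:algo}
We record the iterate $z_\ell=(A_\ell,x_\ell,D_\ell)$, with residual $R_\ell$,
just after the code update. Relative to~\cite{TEM16}, this shifts the index of
$A$ by one, which affects none of our theorems. The starting point $z_0$ is any
feasible point, so it also absorbs the initial phase of DOLPHIn in which $D$ is
frozen. A \emph{run} is an infinite sequence produced by the following three
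updates.

\subsection{Updating the Image}
Fix $\bar\eta>0$ and $\eta\in(0,1)$. The new image is the projection
\[
 x_{\ell+1}=\proj_\cX\big(x_\ell-\gamma^X_\ell
 (\nabla\varphi(x_\ell)+\mu\cE^*R_\ell)\big).
\]
As in \cite[Theorem~2]{TEM16}, $\gamma^X_\ell$ is the first of the numbers
$\bar\eta,\bar\eta\eta,\bar\eta\eta^2,\dots$ for which $f$ drops by at least
$\norm{x_{\ell+1}-x_\ell}^2/(2\gamma^X_\ell)$.

\subsection{Updating the Atoms}
For $j=1,\dots,n$ in turn, $f$ is minimized over $d^j\in\cB$, with all other
variables at their most recent values~\cite{MBPS10}.\footnote{This is the cyclic
scheme on which the descent and convergence results of~\cite{TEM16} rely. The
pseudocode there displays the preceding iterates in this step.} Let
$R^{[0]}_\ell$ be the residual after the image update, and $R^{[j]}_\ell$ the
residual after the update of atom $j$. If $b^j_\ell\ne0$, then
\[
 d^j_{\ell+1}=\proj_\cB\big(d^j_\ell+R^{[j-1]}_\ell b^j_\ell/\norm{b^j_\ell}^2\big).
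\]
If $b^j_\ell=0$, every $d^j_{\ell+1}\in\cB$ is optimal and is allowed. We speak
of a \emph{reset} when $b^j_\ell=0$ and $d^j_{\ell+1}\ne d^j_\ell$. Under the
\emph{random rule} suggested in~\cite{TEM16}, each unused atom is replaced by
the projection onto $\cB$ of a fresh standard Gaussian vector.

\subsection{Updating the Codes}
Each column of $A$ takes one ISTA step~\cite{BT09},
\[
 a^i_{\ell+1}=\cS_{\gamma^i_\ell\tau}\big(a^i_\ell+\gamma^i_\ell
 D_{\ell+1}^\top(R^{[n]}_\ell)_{\cdot i}\big),
\]
where $\cS$ denotes soft-thresholding. The step sizes are chosen in a fixed
interval $[\underline\gamma,\bar\gamma]\subset(0,\infty)$ and pass the usual
test
\begin{equation}\label{eq:ista}
 \gamma^i_\ell\,\norm{D_{\ell+1}(a^i_{\ell+1}-a^i_\ell)}^2
 \le\norm{a^i_{\ell+1}-a^i_\ell}^2.
\end{equation}
Since $\norm{D}^2\le n$, every step size up to $1/n$ passes. Hence a constant
step of this size, or standard backtracking, meets these requirements on every
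instance.

\subsection{Convergence of the Iterates}
We begin with a quantitative form of \cite[Proposition~1]{TEM16}.

\begin{prop}\label{prop:descent}
No update increases $f$. With
$\delta_\ell\define(f(z_\ell)-f(z_{\ell+1}))^{1/2}$, we have
\begin{align}
 \norm{A_{\ell+1}-A_\ell}+\norm{x_{\ell+1}-x_\ell}+\norm{R_{\ell+1}-R_\ell}
 +\max_j\norm{R^{[j]}_\ell-R_\ell}&\le C\delta_\ell,\label{eq:steps}\\
 \sigma(z_{\ell+1})&\le C\delta_\ell.\label{eq:sigma}
\end{align}
The constant $C$ depends only on the instance, on
$\eta,\bar\eta,\underline\gamma,\bar\gamma$, and on an upper bound for $f(z_0)$.
\end{prop}
\begin{IEEEproof}
Let $L>0$ be a Lipschitz constant of $\nabla\varphi+\mu\cE^*\cE$ on $\cX$. By
the descent lemma, every image step size up to $1/L$ is accepted. So
$\min\{\bar\eta,\eta/L\}\le\gamma^X_\ell\le\bar\eta$. The updates of the image,
of atom $j$ and of the codes lower $f$ by at least
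\[
 \tfrac1{2\bar\eta}\norm{x_{\ell+1}-x_\ell}^2,\qquad
 \tfrac\mu2\norm{b^j_\ell}^2\norm{d^j_{\ell+1}-d^j_\ell}^2,\qquad
 \tfrac\mu{2\bar\gamma}\norm{A_{\ell+1}-A_\ell}^2,
\]
respectively. The second bound is strong convexity in $d^j$. The third follows
from \eqref{eq:ista} and the strong convexity of the ISTA subproblem. In
particular $\lambda\norm{A_\ell}_1\le f(z_0)$, so the run is bounded. The three
updates change the residual by $\cE(x_{\ell+1}-x_\ell)$, by
$-(d^j_{\ell+1}-d^j_\ell)(b^j_\ell)^\top$ and by
$-D_{\ell+1}(A_{\ell+1}-A_\ell)$. This proves \eqref{eq:steps}.

The optimality conditions of the updates are
\begin{align}
 (x_\ell-x_{\ell+1})/\gamma^X_\ell-\nabla\varphi(x_\ell)-\mu\cE^*R_\ell
 &\in\cN_\cX(x_{\ell+1}),\nonumber\\
 R^{[j]}_\ell b^j_\ell&\in\cN_\cB(d^j_{\ell+1}),\label{eq:normal}\\
 (a^i_\ell-a^i_{\ell+1})/\gamma^i_\ell+D_{\ell+1}^\top(R^{[n]}_\ell)_{\cdot i}
 &\in\tau\,\partial\norm{a^i_{\ell+1}}_1.\nonumber
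\end{align}
Multiply the last two by $\mu$ and insert all three into \eqref{eq:subdiff} at
$z_{\ell+1}$. By \eqref{eq:steps} and boundedness, the resulting subgradient
has norm $O(\delta_\ell)$.
\end{IEEEproof}

The change of the dictionary is absent from \eqref{eq:steps}. Our main result
covers it nonetheless. A sequence has \emph{finite length} if the norms of its
increments are summable.

\begin{thm}\label{thm:main}
Let $F$, $y$, $W$, $\mu>0$, $\lambda>0$ and $z_0$ be arbitrary. Put
$V\define N+n(s+p+1)$ and $\theta\define9^{-V}$.
\begin{enumerate}
\item[(a)] In every run, the sequences $A_\ell$, $x_\ell$ and $R_\ell$ have
finite length and converge to limits $A_*$, $x_*$ and $R_*$, with errors
$O(\ell^{-\theta})$. Every accumulation point of $(z_\ell)$ is stationary.
\item[(b)] Every atom that is reset only finitely often converges, with error
$O(\ell^{-\theta})$, even if its coefficients tend to zero. In particular, if
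unused atoms are left in place, then $z_\ell$ converges to a stationary point.
\item[(c)] Under the random rule, almost surely one of the following holds.
\begin{enumerate}
\item[(i)] There are finitely many resets, and $z_\ell$ converges to a
stationary point.
\item[(ii)] For every accumulation point $D_*$ of $(D_\ell)$, the pair
$(A_*,D_*)$ minimizes $f(\cdot,x_*,\cdot)$ globally, among dictionaries with any
number of atoms. Moreover, the columns of $\cE x_*+W$ of norm greater than
$\tau$ lie on at most $n-1$ lines through the origin.
\end{enumerate}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}, and the idea behind (b) is as follows.
The exact update places an atom almost in the span of the residuals of the
patches that use it. The code update forces its inner products with these
residuals to be almost $\pm\tau$. Neither statement deteriorates when the
coefficients shrink. Together they determine the atom, asymptotically, from the
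sign pattern of its coefficients, and there are finitely many sign patterns.

For $W=0$, alternative (ii) is excluded as soon as the limit image has $n$
pairwise nonparallel patches of norm greater than $\tau$. It cannot be omitted
altogether. If $W=0$, $A_0=0$ and $\tau>\sqrt s$, the codes stay zero and all
atoms are redrawn forever.

\subsection{Convergence Rates for Noisy Data}
The exponent $\theta$ is tiny, and Section~\ref{sec:worst} shows that this is
unavoidable in the worst case. Typical data behave much better. We say that a
run \emph{converges linearly} if $f(z_\ell)-\lim_k f(z_k)$ and all errors in
Theorem~\ref{thm:main}(a) and (b) are $O(q^\ell)$ for some $q\in(0,1)$.

\begin{thm}\label{thm:generic}
Fix $F$, $\cE$, $n$, $\mu$ and $\lambda$. There are Lebesgue null sets
$Z\subset\R^M$ and $Z'\subset\R^M\times\R^{s\times p}$ such that every run has
the following properties.
\begin{enumerate}
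\item[(a)] If $W=0$ and $y\notin Z$, the errors
$\norm{\Psi(x_\ell)-\Psi(x_*)}$ are summable and $o(\ell^{-1/2})$. If also $F$
does phase retrieval and $x_*\ne0$, the same holds for $\norm{x_\ell-x_*}$.
\item[(b)] If $W=0$, $y\notin Z$, $F$ does phase retrieval, the patches do not
overlap and $x_*\in(0,1)^N$, the run converges linearly.
\item[(c)] If $(y,W)\notin Z'$, the run converges linearly, with no further
assumption.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:generic}. The null sets do not depend on the
starting point, the step sizes or the resets. Additive noise with a density,
such as the Gaussian noise used in~\cite{TEM16}, gives $y\notin Z$ almost
surely. Part~(c) then applies almost surely if $W$ is drawn once, independently
and uniformly, from an arbitrarily small ball around $0$.

\section{Worst-Case Results}\label{sec:worst}
We now show that neither the order of $\log(1/\theta)$ nor the weaker mode of
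convergence for $D$ in Theorem~\ref{thm:main} can be improved.

\begin{thm}\label{thm:sharp}
Let $W=0$, $\mu=1$ and $\lambda=\tau=1/4$, and let the patches partition the
image.
\begin{enumerate}
\item[(a)] For all $s,n\ge1$ and $p\ge3$, there is an instance in which $F$
does phase retrieval and the following holds. For any step size parameters,
there is a starting point from which every run converges, with
$x_*\in(0,1)^N$, $\inf_{j,\ell}\norm{b^j_\ell}>0$, and
\[
 \norm{x_\ell-x_*}\ge c\,\ell^{-1/(2^{p-2}-1)}\qquad(\ell\ge1)
\]
for some $c>0$.
\item[(b)] There are an instance with $(s,n,p)=(3,2,4)$ and a run without
resets, with code step sizes in $\{\frac12,1\}$, for which
$\sum_\ell\norm{D_{\ell+1}-D_\ell}=\infty$.
\end{enumerate}
\end{thm}

For fixed $s$ and $n$ we have $N=sp$ and $V=\Theta(N)$. So the best exponent
valid for all instances is $2^{-\Theta(N)}$. The runs in (a) satisfy the
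hypotheses of \cite[Theorem~2]{TEM16}, and hence these hypotheses do not imply
a linear rate. In both constructions the starting codes are optimal, so an
initial code update would not change them.

\subsection{An Instance with Slow Convergence}\label{subsec:slow}
We encode a chain of squarings in phaseless measurements. Such chains are a
classical source of large \L{}ojasiewicz exponents, see~\cite{K99}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}(a)]
\emph{The instance.} Let $u\define\mathbf1/\sqrt s$ and
$\zeta_i\define\ip{x^i}{u}$. Let $\xi_0,\dots,\xi_{p-1}$ be orthonormal
coordinates of $\zeta\in\R^p$ with $\xi_0=\sum_i\zeta_i/\sqrt p$. Put
$h\define\sqrt p/2$ and $h_1^2\define h^2+1/64$. We list the measurements as
pairs (linear functional; datum):
\begin{gather*}
 (\xi_0;\,h^2+\tfrac12),\qquad
 (\xi_0-\xi_{k+1}+\mathrm i\xi_k;\,h^2)\ \ (1\le k\le p-3),\qquad
 (\xi_{p-2};\,0),\\
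 (2^{-N/4}\ip vx;\,0)\ \ (v\in\{\pm1\}^N),\qquad
 (2^{1/4}x_k;\,3h_1^2/\sqrt2)\ \ (1\le k\le N).
\end{gather*}
The intensities in the second line determine $xx^\top$, so $F$ does phase
retrieval. Since $2^{-N}\sum_v\ip vx^4=3\norm x^4-2\sum_kx_k^4$, they contribute
$\frac34(\norm x^2-h_1^2)^2$ to $\varphi$, up to a constant.

Let $\cM$ consist of the points with $x^i=\zeta_iu$, $a^i=(c_i/n)\mathbf1$ and
$d^j=u$ for all $i,j$. Put $\rho_i\define\zeta_i-c_i-\tau$. Define $z_*\in\cM$
by $\xi=(h,0,\dots,0,\frac18)$ and $\rho=0$. There
$\zeta_i\in[\frac38,\frac58]$ and $c_i\ge\frac18$.

Near $z_*$, each update maps $\cM$ into itself. Indeed, the image gradient is a
multiple of $u$ on each patch, and the projection onto $\cX$ is inactive. The
vector $Rb^j$ is a positive multiple of $u$, so the atoms do not move. The code
update adds $\gamma^i\rho_i$ to every entry of $a^i$.

\emph{The landscape.} On $\cM$ near $z_*$, the gap $e\define f-f(z_*)$ equals
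\[
 e=U(\xi_0)-U(h)+\tfrac34g_0^2+\tfrac14\sum_{k=1}^{p-3}g_k^2
 +\tfrac12\norm\rho^2+\tfrac14\xi_{p-2}^4,
\]
where
\[
 U(\xi_0)\define\tfrac14(\xi_0^2-h^2-\tfrac12)^2+\tfrac h2\xi_0,\qquad
 g_0\define\norm\xi^2-h_1^2,\qquad
 g_k\define(\xi_0-\xi_{k+1})^2+\xi_k^2-h^2.
\]
We have $U'(h)=0$ and $U''(h)=(p-1)/2>0$. The functions $t\define\xi_1$ and
$\omega\define(\xi_0-h,g_1,\dots,g_{p-3},g_0,\rho)$ are analytic local
coordinates on $\cM$, because their Jacobian at $z_*$ is triangular with
nonzero diagonal. On the curve $\omega=0$ we have
$\xi_{k+1}=h-(h^2-\xi_k^2)^{1/2}$ for $1\le k\le p-3$, so
$\xi_{p-2}^4\asymp t^m$ with $m\define2^{p-1}$. Leaving the curve changes
$\xi_{p-2}$ by $O(\norm\omega)$. The other terms of $e$ depend only on $\omega$
and have a nondegenerate minimum at $0$. Therefore
\begin{equation}\label{eq:valley}
 e\asymp\norm\omega^2+t^m .
\end{equation}
Since $f$ is smooth in $(A,x)$ near $z_*$, we also get
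$\norm\omega=O(\norm{\nabla_\omega e}+\abs{\xi_{p-2}}^3)=O(\sigma+e^{3/4})$.
Inserting this into \eqref{eq:valley} and absorbing $e^{3/2}$ gives
\begin{equation}\label{eq:valley2}
 e=O(\sigma^2+t^m).
\end{equation}

\emph{The run.} Start at $\omega=0$ and a small $t_0>0$. One iteration
increases the distance to $z_*$ by at most a constant factor, and it does not
increase $e$. By \eqref{eq:valley}, the run therefore stays in any prescribed
neighborhood of $z_*$ if $t_0$ is small enough. Its limit is stationary by
Theorem~\ref{thm:main}. Lemma~\ref{lem:loj} below excludes stationary points
with small positive $e$, so the limit is $z_*$.

By \eqref{eq:sigma} and \eqref{eq:valley2},
$e_{\ell+1}\le C_1(e_\ell-e_{\ell+1}+t_{\ell+1}^m)$. Together with
\eqref{eq:steps}, this gives
\[
 e_{\ell+1}\le q\,(e_\ell+t_{\ell+1}^m),\qquad
 \abs{t_{\ell+1}-t_\ell}\le C\sqrt{e_\ell},
\]
with $q<1$ and $C$ independent of $t_0$. Choose $K$, also independent of $t_0$,
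with $q(K+1)<K$ and $e_0\le Kt_0^m$. Suppose that $t_\ell>0$ and
$e_\ell\le Kt_\ell^m$. Then
\begin{equation}\label{eq:tstep}
 \abs{t_{\ell+1}-t_\ell}\le C\sqrt K\,t_\ell^{m/2}.
\end{equation}
As $m\ge4$, the ratio $t_{\ell+1}/t_\ell$ is uniformly close to $1$ when $t_0$
is small. Hence $t_{\ell+1}>0$ and
\[
 e_{\ell+1}\le q\big(K(t_\ell/t_{\ell+1})^m+1\big)t_{\ell+1}^m\le Kt_{\ell+1}^m.
\]
By induction, \eqref{eq:tstep} holds for all $\ell$. So $t_\ell^{1-m/2}$ has
bounded increments, and
$\norm{x_\ell-x_*}\ge t_\ell\ge c\,\ell^{-1/(m/2-1)}$.
\end{IEEEproof}

\subsection{An Atom with a Path of Infinite Length}
In the next instance, a slow variable $t\asymp\ell^{-1/2}$ holds two patches at
an angle of order $t^2$. Their norms oscillate around the threshold $\tau$, and
a fading atom serves them alternately.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}(b)]
\emph{The instance.} Let $h\define1/\sqrt2$, $u\define h(1,1,0)$,
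$u'\define h(1,-1,0)$ and $u''\define(0,0,1)$. Define
\[
 \zeta_i\define\ip{x^i}{u''}\ \ (i=1,2),\qquad
 \alpha_i\define\ip{x^i}{u},\ \ \beta_i\define\ip{x^i}{u'}\ \ (i=3,4),
\]
and $\xi\define h(\zeta_1+\zeta_2)$, $t\define h(\zeta_1-\zeta_2)$. The eight
measurements are
\begin{gather*}
 (\xi;\,1),\qquad(t;\,0),\qquad
 (2\alpha_3+2\mathrm i\beta_3;\,\tfrac12),\qquad
 (2\alpha_4+2\mathrm i\beta_4;\,\tfrac12),\\
 (\xi-\alpha_3;\,(h-\tau)^2),\qquad(\xi+\alpha_4;\,(h+\tau)^2),\qquad
 (\xi-\beta_3+\mathrm it;\,h^2),\qquad(\xi-\beta_4;\,h^2).
\end{gather*}
Let $g_1,\dots,g_4$ be the misfits (intensity minus datum) in the second line.

We consider states of the following form. The atoms are $u''$ and a unit vector
$d\perp u''$. For $i=1,2$, we have $x^i=\zeta_iu''$ and $a^i=(c_i,0)$, and we
put $\rho_i\define\zeta_i-c_i-\tau$. For $i=3,4$, we have $x^i\perp u''$ and
$a^i=(0,b_i)$ with $b_i=\cS_\tau(\ip d{x^i})$. Set
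\[
 \omega\define(\xi-h,\ \alpha_3-\tau,\ \alpha_4-\tau,\ \beta_3-ht^2,\ \beta_4).
\]
We always use $\gamma^3=\gamma^4=1$ and $\gamma^1,\gamma^2\in\{\frac12,1\}$.
These steps pass \eqref{eq:ista} because $D^\top D=I$. We take
$\bar\eta\le\min\{1,1/L\}$, so that $\gamma^X=\bar\eta$.

While $t$, $\omega$, $\rho$ and $d-u$ are small, an iteration preserves this
form. The zero pixels have zero gradient, and the others stay inside $(0,1)$.
The first atom stays fixed as in Section~\ref{subsec:slow}. The second is kept
if $b_3=b_4=0$. Otherwise $b_3,b_4\ge0$ are small, and it becomes
\begin{equation}\label{eq:dplus}
 d^+=\frac{b_3x^3+b_4x^4}{\norm{b_3x^3+b_4x^4}},
\end{equation}
evaluated at the updated patches.

\emph{The rescaled iteration.} The image gradient is
$\nabla H+(\rho_1u'',\rho_2u'',-b_3d,-b_4d)$, where, with $U$ as above,
\[
 H\define U(\xi)+\tfrac14t^4+4\sum_{i=3}^4(\alpha_i^2+\beta_i^2-\tau^2)^2
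 +\tfrac14\sum_{k=1}^4g_k^2.
\]
Let $\bar t>0$ be small and suppose that
\begin{equation}\label{eq:regime}
 t-\bar t,\ \omega,\ \rho=O(\bar t^{\,3}),\qquad d-u=O(\bar t^{\,2}).
\end{equation}
Up to errors $O(\bar t^{\,4})$, we then have $b_i=(\omega_{i-1})_+$ and
$\alpha_i^2+\beta_i^2-\tau^2=2\tau\omega_{i-1}$ for $i=3,4$, and
\[
 g_1=2(h-\tau)(\omega_1-\omega_2),\quad g_2=2(h+\tau)(\omega_1+\omega_3),\quad
 g_3=2h(\omega_1-\omega_4),\quad g_4=2h(\omega_1-\omega_5).
\]
Consequently, up to errors $O(\bar t)$, the variables
$(\tilde t,\tilde\omega,\tilde\rho)\define(t-\bar t,\omega,\rho)/\bar t^{\,3}$
follow the recursion
\begin{equation}\label{eq:model}
\begin{aligned}
 \tilde t^+&=\tilde t-\bar\eta\big(1+h(\tilde\rho_1-\tilde\rho_2)\big),\\
 \tilde\omega^+&=\tilde\omega-\bar\eta\big(\nabla Q(\tilde\omega)
   +h(\tilde\rho_1+\tilde\rho_2)(1,0,0,0,0)\big),\\
 \tilde\rho_i^+&=(1-\gamma^i)\big(\tilde\rho_i+h(\tilde\omega_1^+-\tilde\omega_1)
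   +(-1)^{i-1}h(\tilde t^+-\tilde t)\big),
\end{aligned}
\end{equation}
where
\begin{align*}
 Q(\omega)\define{}&\tfrac14\omega_1^2
 +\sum_{k=2}^3\big(\omega_k^2-\tfrac12(\omega_k)_+^2\big)
 +(h-\tau)^2(\omega_1-\omega_2)^2+(h+\tau)^2(\omega_1+\omega_3)^2\\
 &+\tfrac12(\omega_1-\omega_4)^2+\tfrac12(\omega_1-\omega_5)^2.
\end{align*}
The function $Q$ is strongly convex with Lipschitz gradient, and
$\nabla Q(0)=0$. Fix $\bar\eta$ so small that
$\omega\mapsto\omega-\bar\eta\nabla Q(\omega)$ is a contraction. Under
\eqref{eq:regime} we also have
\begin{equation}\label{eq:dirs}
 x^3/\norm{x^3}=u+2\sqrt2\,\bar t^{\,2}u'+O(\bar t^{\,3}),\qquad
 x^4/\norm{x^4}=u+O(\bar t^{\,3}).
\end{equation}
So \eqref{eq:dplus} gives $\norm{d^+-u}\le3\bar t^{\,2}$ for small $\bar t$.
The map \eqref{eq:model} is Lipschitz. By induction, \eqref{eq:regime}
therefore persists for any fixed number of iterations, during which the
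rescaled run stays within $O(\bar t)$ of the solution of \eqref{eq:model}.

\emph{Rounds.} Call a state \emph{good} if $t>0$,
$\norm\omega\le\varepsilon t^3$, $\rho=0$ and $\norm{d-u}\le4t^2$. A round of
type $k\in\{1,2\}$ consists of $T\ge4$ iterations. In the first one
$\gamma^k=\frac12$, and all other code steps equal $1$. Start a round in a good
state, and let $\bar t$ be the initial value of $t$.

If $\tilde\omega=0$ initially, the first three steps of \eqref{eq:model} give,
in this order,
\[
 \tilde\rho_k=\mp\tfrac12h\bar\eta,\qquad
 \tilde\omega=(\pm\tfrac14\bar\eta^2,0,0,0,0),\qquad
 (\tilde\omega_2,\tilde\omega_3)=\pm\tfrac12\bar\eta^3\big((h-\tau)^2,-(h+\tau)^2\big),
\]
with upper signs for $k=1$. Moreover, $\tilde\rho=0$ after the second step, and
every step lowers $\tilde t$ by between $\frac34\bar\eta$ and $\bar\eta$. Fix
$\varepsilon>0$ so small that, for all initial
$\norm{\tilde\omega}\le\varepsilon$, the values $\tilde\omega_2,\tilde\omega_3$
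after three steps keep these strict signs, and the decrements of $\tilde t$ lie
in $[\frac12\bar\eta,2\bar\eta]$. By the contraction property, we can then fix
$T$ so that $\norm{\tilde\omega}\le\varepsilon/2$ after $T$ steps.

For all sufficiently small $\bar t$, the true round now behaves as follows.
After three iterations, $b_{k+2}>0$ and the other coefficient of $d$ is zero.
So the fourth iteration sets $d=x^{k+2}/\norm{x^{k+2}}$, and from then on
$\norm{d-u}\le3\bar t^{\,2}$. The round ends in a good state with
$t=\bar t-\Theta(\bar t^{\,3})$.

Start with $\omega=0$, $\rho=0$, $d=u$ and a small $t>0$, and alternate the two
types. The initial value $\bar t_r$ of round $r$ satisfies
$\bar t_r^{\,2}\asymp1/r$. By \eqref{eq:dirs}, $d$ moves by at least
$2\bar t_r^{\,2}$ between the fourth iterations of rounds $r$ and $r+1$. These
distances are not summable.
\end{IEEEproof}

\section{Discussion and Conclusion}\label{sec:conclusion}
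DOLPHIn needs neither a proximal term nor a lower bound on atom usage in order
to converge. The image and the codes always have limits, and only infinitely
many resets can keep an atom from having one. Under the random rule, that event
almost surely certifies a globally optimal patch representation. The worst-case
exponent is exponentially small in the image size, while almost all data give
the rates of Theorem~\ref{thm:generic}.

Several questions remain. For $W=0$, we do not know whether the linear rate
holds for almost every $y$ when patches overlap or pixels saturate. Our path of
infinite length uses varying code steps, and we do not know whether constant
steps can produce one. The constants in our rates depend on the run. The
heuristic line search and the $\ell_0$-constrained variant tested
in~\cite{TEM16} are not covered. Finally, our theorems concern optimization and
do not bound the distance from $x_*$ to the true image.

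\appendices
\section{Proof of Convergence}\label{app:main}
Fix a run and put $f_*\define\lim f(z_\ell)$, $e_\ell\define f(z_\ell)-f_*$ and
$\Delta_\ell\define\sum_{k\ge\ell-1}\delta_k$.

We use the following theorem of D'Acunto and Kurdyka~\cite{DK05}. If a
polynomial $P$ of degree $r\ge2$ in $V$ variables satisfies $P(0)=0$ and
$\nabla P(0)=0$, then $\norm{\nabla P}\ge c\abs P^{1-1/\kappa}$ near $0$, for
some $c>0$ and $\kappa=r(3r-3)^{V-1}$. From now on
$\kappa\define4\cdot9^{V-1}$, which serves for all degrees up to four and at
most $V$ variables. We pass to the constrained problem through a Lagrangian, in
the manner of~\cite{LMP15}.

The \emph{pattern} of a feasible point records the signs of the entries of $A$,
the pixels equal to $0$, the pixels equal to $1$, and the atoms of norm one.
There are finitely many patterns.

\begin{lem}\label{lem:loj}
For each $v\in\R$ there are $c,\varepsilon>0$ such that
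$\sigma(z)\ge c\,(f(z)-v)^{1-1/\kappa}$ for all feasible $z$ with
$v<f(z)<v+\varepsilon$.
\end{lem}
\begin{IEEEproof}
Otherwise there are feasible points $z^k$ with $f(z^k)>v$, $f(z^k)\to v$ and
$\sigma(z^k)=o((f(z^k)-v)^{1-1/\kappa})$. They are bounded, so we may assume
that they converge and share a pattern. Let $S$ be its sign matrix and $J$ its
set of unit atoms. For $j\in J$, the shortest subgradient at $z^k$ has
$d^j$-component $-\mu Rb^j+\nu^k_jd^j$ for some $\nu_j^k\ge0$. These multipliers
are bounded, so we may assume that they converge too.

Freeze the zero codes and the saturated pixels, and consider
\[
 P\define\varphi(x)+\tfrac\mu2\norm R^2+\lambda\ip SA
 +\tfrac12\sum_{j\in J}\nu_j(\norm{d^j}^2-1)-v.
\]
This is a polynomial of degree at most four in at most $V$ variables, namely the
remaining entries of $z$ and the $\nu_j$. At $(z^k,\nu^k)$ we have
$P=f(z^k)-v$, $\nabla_\nu P=0$ and $\norm{\nabla P}\le\sigma(z^k)$. Thus $P$ and
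$\nabla P$ vanish at the limit point, and the inequality of~\cite{DK05} at that
point gives a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
We claim that
\begin{equation}\label{eq:rates}
 e_\ell=O(\ell^{-\kappa/(\kappa-2)}),\qquad
 \Delta_\ell=O(\ell^{-1/(\kappa-2)})=O(\ell^{-2\theta}).
\end{equation}
This is trivial if some $e_\ell$ vanishes. Otherwise put
$\beta\define1-2/\kappa$. Lemma~\ref{lem:loj} and \eqref{eq:sigma} give
$e_\ell-e_{\ell+1}\ge c\,e_{\ell+1}^{1+\beta}$ for large $\ell$. If
$e_{\ell+1}\ge e_\ell/2$, then
\[
 e_{\ell+1}^{-\beta}-e_\ell^{-\beta}\ge\beta e_\ell^{-1-\beta}(e_\ell-e_{\ell+1})
 \ge\beta c\,2^{-1-\beta}.
\]
If $e_{\ell+1}<e_\ell/2$, the same difference is at least
$(2^\beta-1)e_0^{-\beta}$. This proves the first estimate. By Cauchy--Schwarz,
$\sum_{k=\ell}^{2\ell-1}\delta_k\le(\ell e_\ell)^{1/2}=O(\ell^{-1/(\kappa-2)})$.
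Summing over dyadic blocks proves the second estimate, since $2\kappa<9^V$.

Finite length and the error bounds now follow from \eqref{eq:steps}.
Accumulation points are stationary, because $\sigma(z_\ell)\to0$ and
$\partial f$ has a closed graph.
\end{IEEEproof}

We turn to the atoms. Fix $j$ and write $d_\ell\define d^j_\ell$ and
$b_\ell\define b^j_\ell$. By \eqref{eq:steps}, both $R_\ell$ and $R_\ell^{[j]}$
equal $R_*+O(\Delta_\ell)$. The code component of \eqref{eq:subdiff} and the
bound \eqref{eq:sigma} therefore give
\begin{align}
 \norm{R_*^\top d_\ell}_\infty&\le\tau+O(\Delta_\ell),\label{eq:dual}\\
 \ip{r^i_*}{d_\ell}&=\tau\sign(b_{\ell,i})+O(\Delta_\ell)
 \qquad\text{whenever }b_{\ell,i}\ne0.\label{eq:active}
\end{align}
The next lemma is the key step. Its constants do not depend on the size of
$b_\ell$.

\begin{lem}\label{lem:atom}
There is a finite set $\cQ\subset\R^s$ such that the following holds for all
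large $\ell$ with $b_\ell\ne0$. We have $\norm{d_{\ell+1}}=1$ and
\begin{equation}\label{eq:gain}
 \norm{R_*b_\ell}\ge\tau\norm{b_\ell}_1 ,
\end{equation}
and the vector $\hat d_\ell\define R_*b_\ell/\norm{R_*b_\ell}$ satisfies
\begin{align}
 \norm{d_{\ell+1}-\hat d_\ell}&\le(2/\tau)\norm{R^{[j]}_\ell-R_*},\label{eq:new}\\
 \norm{d_\ell-\hat d_\ell}+\dist(\hat d_\ell,\cQ)&=O(\Delta_\ell^{1/2}).\label{eq:old}
\end{align}
\end{lem}
\begin{IEEEproof}
For large $\ell$, the sign vector of $b_\ell$ is one that occurs infinitely
often. Let $\bar d\in\cB$ be an accumulation point of the atom along these
occurrences. By \eqref{eq:active},
$\ip{r^i_*}{\bar d}=\tau\sign(b_{\ell,i})$ holds exactly on the support of
$b_\ell$. Hence $\ip{\bar d}{R_*b_\ell}=\tau\norm{b_\ell}_1$, which proves
\eqref{eq:gain}.

The vector $R^{[j]}_\ell b_\ell$ differs from $R_*b_\ell$ by at most
$\norm{R^{[j]}_\ell-R_*}\,\norm{b_\ell}_1$. By \eqref{eq:gain}, it is nonzero for
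large $\ell$. By \eqref{eq:normal}, $d_{\ell+1}$ is then its normalization, and
\eqref{eq:new} follows.

Now apply \eqref{eq:dual} at index $\ell+1$ and use \eqref{eq:new}. This gives
$\norm{R_*^\top\hat d_\ell}_\infty\le\tau+O(\Delta_\ell)$, and hence
\[
 \norm{R_*b_\ell}=\ip{R_*^\top\hat d_\ell}{b_\ell}
 \le(\tau+O(\Delta_\ell))\norm{b_\ell}_1 .
\]
On the other hand, \eqref{eq:active} gives
$\ip{d_\ell}{R_*b_\ell}\ge(\tau-O(\Delta_\ell))\norm{b_\ell}_1$. When we divide,
the factor $\norm{b_\ell}_1$ cancels, and we obtain
$\ip{d_\ell}{\hat d_\ell}\ge1-O(\Delta_\ell)$. Therefore
$\norm{d_\ell-\hat d_\ell}^2=O(\Delta_\ell)$.

Finally, let $I$ be the support of $b_\ell$, let $v\in\{\pm1\}^I$ be its signs,
and let $R_I$ consist of the columns $r^i_*$ with $i\in I$. Since $\hat d_\ell$
lies in the range of $R_I$, \eqref{eq:active} and the last estimate yield
\[
 \hat d_\ell=(R_I^\top)^\dagger R_I^\top\hat d_\ell
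 =\tau(R_I^\top)^\dagger v+O(\Delta_\ell^{1/2}),
\]
where $\dagger$ denotes the pseudoinverse. We take for $\cQ$ the set of all
vectors $\tau(R_I^\top)^\dagger v$, over the finitely many pairs $(I,v)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
If $b_\ell=0$ for all large $\ell$, the atom is eventually constant. Otherwise,
let $\ell_1<\ell_2<\cdots$ be the indices with $b_\ell\ne0$ after the last
reset. Then $d_\ell=d_{\ell_{k+1}}$ for $\ell_k<\ell\le\ell_{k+1}$. By
Lemma~\ref{lem:atom},
\[
 \norm{d_{\ell_{k+1}}-d_{\ell_k}}\to0,\qquad
 \dist(d_{\ell_k},\cQ)=O(\Delta_{\ell_k}^{1/2}).
\]
As $\cQ$ is finite, its point nearest to $d_{\ell_k}$ is eventually a fixed
vector $d_*$. Since $\Delta_\ell$ is nonincreasing,
$\norm{d_\ell-d_*}=O(\Delta_\ell^{1/2})=O(\ell^{-\theta})$.
\end{IEEEproof}

The optimality certificate in the next proof is the one known from convex
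matrix factorization~\cite{BMP08}. The point here is that the random rule
verifies it.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
With finitely many resets, (i) follows from (a) and (b). We may realize the
draws for each atom as the successive terms of its own i.i.d.\ sequence. Almost
surely, every unit vector is an accumulation point of each of these sequences.
If atom $j_0$ is reset infinitely often, \eqref{eq:dual} therefore gives
$\norm{r^i_*}\le\tau$ for all $i$. Also $b^{j_0}_*=0$.

Let $D'$ have any number of atoms in $\cB$, let $A'$ be any matching code
matrix, and put $R'\define\cE x_*+W-D'A'$. Then
$\ip{R_*}{D'A'}\le\tau\norm{A'}_1$, while stationarity gives
$\ip{R_*}{D_*A_*}=\tau\norm{A_*}_1$. Hence
\[
 \tfrac12\norm{R'}^2-\tfrac12\norm{R_*}^2\ge\ip{R_*}{D_*A_*-D'A'}
 \ge\tau\norm{A_*}_1-\tau\norm{A'}_1,
\]
which is global optimality.

If $a^i_*=0$, column $i$ of $\cE x_*+W$ equals $r^i_*$ and has norm at most
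$\tau$. Otherwise, each $j$ in the support of $a^i_*$ satisfies
$\ip{d^j_*}{r^i_*}=\tau\sign(a^i_{*,j})$. Equality in Cauchy--Schwarz forces
$r^i_*=\tau\sign(a^i_{*,j})\,d^j_*$. The column then equals
$(1+\norm{a^i_*}_1/\tau)\,r^i_*$, so it is parallel to an atom $d^j_*$ with
$j\ne j_0$.
\end{IEEEproof}

\section{Proof of the Rates for Noisy Data}\label{app:generic}
We use standard facts of semialgebraic geometry~\cite{BCR98}: quantifier
elimination, semialgebraic choice, decomposition into analytic cells, and the
fact that a semialgebraic set without interior is null. We also need Puiseux's
theorem with parameters~\cite{P84}, see also \cite[Section~1.8]{V25}, in the
following form. Let $\Omega$ be an open ball, and let $g$ be a bounded,
analytic, semialgebraic map on $\Omega\times(0,t_0)$. Then there are an open
ball $\Omega'\subset\Omega$, an integer $k\ge1$ and $t_1>0$ such that
$g(\pi,t^k)$ extends analytically from $\Omega'\times(0,t_1)$ to
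$\Omega'\times(-t_1,t_1)$.

Let the parameter $\pi$ be either $y$ (with $W=0$) or the pair $(y,W)$, and
write $f_\pi$ and $\sigma_\pi$ accordingly. Put
$\Gamma_\pi(z)\define\nabla_\pi f_\pi(z)$. Its $y$-component is
$\frac12(y-\Psi(x))$, and its $W$-component is $\mu R$. The following proof
adapts the argument by which regularity conditions for stratifications are
shown to hold generically, cf.~\cite{V76}.

\begin{lem}\label{lem:generic}
For all $\pi$ outside a null set, each stationary point $\bar z$ of $f_\pi$ has
a neighborhood and a constant $C$ such that, for all feasible $z$ in that
neighborhood,
\[
 \norm{\Gamma_\pi(z)-\Gamma_\pi(\bar z)}
 \le C\big(\sigma_\pi(z)+\abs{f_\pi(z)-f_\pi(\bar z)}\big).
\]
\end{lem}
\begin{IEEEproof}
If the assertion fails at $\pi$, there is a stationary $\bar z$ such that for
every $t\in(0,1)$ some feasible $z$ satisfies
\begin{equation}\label{eq:bad}
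 \norm{z-\bar z}<t,\qquad
 \sigma_\pi(z)+\abs{f_\pi(z)-f_\pi(\bar z)}
 <t\,\norm{\Gamma_\pi(z)-\Gamma_\pi(\bar z)}.
\end{equation}
The set of such $\pi$ is semialgebraic. Suppose that it contains an open ball
$\Omega$, and choose $\bar z(\pi)$ and $z(\pi,t)$ semialgebraically. After
shrinking $\Omega$ and the range of $t$, each of these two maps is analytic and
bounded and has a constant pattern. After shrinking again,
$\tilde z(\pi,t)\define z(\pi,t^k)$ extends analytically across $t=0$, with
$\tilde z(\pi,0)=\bar z(\pi)$.

The points with a given pattern form a smooth manifold, on whose closure
$f_\pi(z)$ is a polynomial in $(\pi,z)$. So
\[
 G(\pi,t)\define f_\pi(\tilde z(\pi,t))-f_\pi(\bar z(\pi))\qquad(t>0)
\]
also extends analytically across $t=0$. Either $G\equiv0$, or $G=t^mG_1$ with
$G_1$ analytic and $G_1(\cdot,0)\not\equiv0$. In both cases we can fix
$\pi\in\Omega$ such that $\norm{\nabla_\pi G}=O(\abs G)$ as $t\downarrow0$.

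By \eqref{eq:subdiff}, the derivative of $f_\pi$ at $z$ along a unit tangent
vector of its pattern manifold is at most $\sigma_\pi(z)$ in modulus. The
partial derivatives of $\tilde z$ and $\bar z$ with respect to $\pi$ are tangent
to the respective manifolds, and they stay bounded as $t\downarrow0$. Since
$\sigma_\pi(\bar z)=0$, the chain rule gives
\[
 \nabla_\pi G=\Gamma_\pi(\tilde z)-\Gamma_\pi(\bar z)+O(\sigma_\pi(\tilde z)).
\]
Hence
$\norm{\Gamma_\pi(\tilde z)-\Gamma_\pi(\bar z)}=O(\sigma_\pi(\tilde z)+\abs G)$,
which contradicts \eqref{eq:bad} for small $t$.
\end{IEEEproof}

The second ingredient shows that an error bound for the intensities and the
residual suffices for linear convergence. No error bound for $A$ or $D$ is
needed.

\begin{lem}\label{lem:linear}
A run converges linearly if
\begin{equation}\label{eq:eb}
 \norm{\Psi(x_\ell)-\Psi(x_*)}+\norm{R_\ell-R_*}=O(\delta_{\ell-1}).
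\end{equation}
\end{lem}
\begin{IEEEproof}
Write $\Psi_*\define\Psi(x_*)$ and define the quadratic polynomial
\[
 P(x)\define\tfrac12\ip{\Psi_*-y}{\Psi(x)-\Psi_*}+\mu\ip{R_*}{\cE(x-x_*)}.
\]
Expand the two squares in \eqref{eq:f} around $\Psi_*$ and $R_*$, and use
$\ip{R_*}{D_*A_*}=\tau\norm{A_*}_1$ for an accumulation point $D_*$. Since the
code update does not increase $f$, we get
\begin{align}
 e_{\ell+1}&\le f(A_\ell,x_{\ell+1},D_{\ell+1})-f_*\nonumber\\
 &=\tfrac14\norm{\Psi(x_{\ell+1})-\Psi_*}^2+\tfrac\mu2\norm{R^{[n]}_\ell-R_*}^2
 +P(x_{\ell+1})+\mu\sum_{j=1}^n
 \big(\tau\norm{b^j_\ell}_1-\ip{d^j_{\ell+1}}{R_*b^j_\ell}\big).\label{eq:expand}
\end{align}
We show that each term is at most $O(\delta_\ell^2)$. By \eqref{eq:eb} at index
$\ell+1$ and \eqref{eq:steps}, we have $R^{[j]}_\ell-R_*=O(\delta_\ell)$ for all
$j$. Together with \eqref{eq:eb}, this handles the first two terms.

A summand with $b^j_\ell=0$ vanishes. For the others, Lemma~\ref{lem:atom} gives
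\[
 \tau\norm{b^j_\ell}_1-\ip{d^j_{\ell+1}}{R_*b^j_\ell}
 \le\norm{R_*b^j_\ell}\big(1-\ip{d^j_{\ell+1}}{\hat d^j_\ell}\big)
 =\tfrac12\norm{R_*b^j_\ell}\,\norm{d^j_{\ell+1}-\hat d^j_\ell}^2=O(\delta_\ell^2).
\]

It remains to bound $P(x_{\ell+1})$. Let $\Pi$ be the coordinate projection onto
the pixels of $x_{\ell+1}$ that lie in $(0,1)$. By \eqref{eq:eb},
$\nabla P(x_{\ell+1})$ differs from
$\nabla\varphi(x_{\ell+1})+\mu\cE^*R_{\ell+1}$ by $O(\delta_\ell)$. So
\eqref{eq:sigma} gives $\Pi\nabla P(x_{\ell+1})=O(\delta_\ell)$. For large
$\ell$, the pattern of $z_{\ell+1}$ occurs infinitely often. Passing to the
limit along these occurrences shows that $\Pi\nabla P(x_*)=0$, and that
$v\define x_{\ell+1}-x_*$ satisfies $\Pi v=v$. With the symmetric matrix
$H\define\Pi(\nabla^2P)\Pi$, we thus have $Hv=O(\delta_\ell)$ and
\[
 P(x_{\ell+1})=\tfrac12\ip v{Hv}=\tfrac12\ip{Hv}{H^\dagger Hv}=O(\delta_\ell^2).
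\]
The constant is uniform because there are finitely many matrices $H$.

Now \eqref{eq:expand} gives $e_{\ell+1}\le C(e_\ell-e_{\ell+1})$ for large
$\ell$. So $e_\ell$, $\delta_\ell$ and $\Delta_\ell$ decay geometrically. By
Appendix~\ref{app:main}, all errors in Theorem~\ref{thm:main}(a) and (b) are
$O(\Delta_\ell^{1/2})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:generic}]
Let $Z$ and $Z'$ be the null sets of Lemma~\ref{lem:generic} for the two choices
of $\pi$. The accumulation points of a run form a compact set of stationary
points, all with the same $x_*$, $R_*$ and $f_*$. Finitely many of the
neighborhoods in Lemma~\ref{lem:generic} therefore cover a tail of the run.
Moreover, $e_\ell=O(\sigma(z_\ell))$ by Lemma~\ref{lem:loj}, and
$\sigma(z_\ell)=O(\delta_{\ell-1})$ by \eqref{eq:sigma}. For $(y,W)\notin Z'$
this gives \eqref{eq:eb}, and Lemma~\ref{lem:linear} proves (c).

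For $W=0$ and $y\notin Z$, it gives
$\Psi(x_\ell)-\Psi(x_*)=O(\delta_{\ell-1})$. By \eqref{eq:rates}, the numbers
$\delta_\ell\le e_\ell^{1/2}$ are summable and $o(\ell^{-1/2})$. Next, write
$\Psi(x)-\Psi(x')=B(x+x',x-x')$ with the bilinear map
$B(v,w)\define\Re(\overline{Fv}\odot Fw)$, where $\odot$ is the entrywise
product. If $F$ does phase retrieval, then $B(v,w)\ne0$ for all real $v,w\ne0$.
By compactness, $\norm{B(v,w)}\ge c\norm v\norm w$ for some $c>0$. For
$x_*\ne0$ we conclude that $x_\ell-x_*=O(\delta_{\ell-1})$. This proves (a).

In case (b), $x_\ell$ eventually lies in the interior of $\cX$. So
$\nabla\varphi(x_\ell)+\mu\cE^*R_\ell=O(\delta_{\ell-1})$ and
$\nabla\varphi(x_*)+\mu\cE^*R_*=0$. Subtracting gives
$\cE^*(R_\ell-R_*)=O(\delta_{\ell-1})$. For nonoverlapping patches, $\cE^*$ is
an isometry. Hence \eqref{eq:eb} holds, and Lemma~\ref{lem:linear} applies.
\end{IEEEproof}

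\end{document}
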